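# On the dynamics of tanh networks after initial condensation: two layers are trapped, deeper networks escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks with small initial weights condense early in training, and their output approaches a linear model. We study what happens afterwards under the exact gradient flow, for wide tanh networks with scalar input. For two layers, the sign of one cubic moment of the data decides whether the linear model is ever improved on. For one sign, which has probability 1/2 under Gaussian labels, condensation is permanent: the surviving neurons become identical up to sign, and training ends at linear regression however wide the network is. On the same data, every sufficiently deep network improves on linear regression by a margin independent of the width. It does so because a neuron reverses the sign it acquired during initial condensation. On an open set of two-sample datasets, every depth of at least three reaches zero loss and depth two does not, although two neurons suffice to interpolate.

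## 1 Introduction

The scale of initialization determines how a wide neural network (NN) trains. At large scales the dynamics is close to a kernel method and reaches zero loss [8, 12]. At the mean-field scale, global convergence is known under conditions on the initial distribution and on the limit [7]. At small scales the neurons condense onto a few directions [3, 15]. Condensation is usually read as the first step of a process in which the network adds complexity until it fits the data [19].

Chen and Luo [4] described this first step for three-layer NNs by an effective model. They showed that the model blows up, and that it condenses under a set of sign inequalities, the *final stage condition*, which it preserves. The model ceases to be valid when the loss starts to fall, so two questions remain. Does the sign structure persist under the true dynamics and reduce the network to a narrow one? And does the difference between two and three layers affect what is finally learned?

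We answer both questions for tanh networks with scalar input and no biases, the architecture of the experiments in [4]. Let $\beta x$ be the least-squares linear fit, let $R_*$ be its loss, and let $\kappa=\mathbb E[(y-\beta x)x^3]$. The results are as follows.

1. If $\beta\kappa>0$, a wide two-layer NN converges to linear regression and condenses to copies of a single neuron, at an explicit rate (Theorem 4.3). This holds at width $m$ for every initialization scale $m^{-\alpha}$ with $\alpha>1/2$. The sign condition is sharp, and it holds for half of all Gaussian labelings (Corollary 5.6).
2. On the same data, with $\alpha>1$, an $L$-layer NN reaches loss at most $R_*-c$, with $c>0$ independent of $m$, under an explicit condition on $L$ and $\beta$ (Theorem 5.5). The condition holds for all large $L$, and for all $L\ge3$ if $|\beta|\ge4$.
3. On an open set of datasets containing $\{(1,3),(2,9)\}$, every depth $L\ge3$ reaches zero loss, while depth two stops at $R_*>0$ (Theorem 6.2).

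For example, the first two results apply to the target $y=x^3$ on $[-\pi,\pi]$.

The mechanism is the following. After initial condensation, the neurons contribute to the slope of the output with a common sign. Since tanh is concave on $(0,\infty)$, such neurons bend the output the wrong way when $\beta\kappa>0$. A two-layer NN can only reduce the damage by shrinking its inner weights and growing its outer weights, and it does so forever. In a deeper NN, the upper layers also reduce their own bending by shrinking the signal they receive. This pushes on the lower layers with a force that does not vanish at zero, and it carries an extreme neuron through zero to the opposite sign.

We prove zero loss only for the two-sample data of the third result, and we do not claim that the depth condition in the second is necessary.

Section 2 reviews earlier work, and Section 3 sets up the problem. Sections 4, 5 and 6 prove the three results in order. The analysis of the initial stage is deferred to the Appendix.

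## 2 Related Works

Initial condensation was proved for two-layer NNs with smooth activations in [3]. Conditional results for deeper effective models are in [4, 5], and early directional convergence for homogeneous networks is in [14]. Rawal and DeWeese [16] determined the time of the first escape from the origin for deep smooth networks. These results concern the early part of training.

The closest work is that of Chen, Luo and Wang [6]. For two-layer tanh-like NNs at scale $m^{-\alpha}$, $\alpha>1/2$, they showed that the linear fit is followed by a plateau much longer than $\log m$, and gave a heuristic account of how it ends. We show that it can be infinite. Zhang, Saxe and Latham [20] observe that rank-one weights are not invariant for tanh, and the survey [19] notes that aligned tanh neurons cannot be merged exactly. Theorem 4.3 shows that the magnitudes condense as well.

Failure at arbitrary width is known for two-layer ReLU networks, from Holzmüller and Steinwart [11] and from Boursier and Flammarion [2]. The latter trace it to early alignment. Both arguments use the exactly linear pieces of ReLU. Here the activation is analytic, and the trap lies at infinity in parameter space. In the depth separations [9, 17, 18], the shallow network cannot approximate the target efficiently. In Theorem 6.2 it represents the data exactly, and only training fails.

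We use three known ideas. The rank-one structure of a linear network follows from its conservation laws [1, 13]. For a nonlinear activation these laws have the defect $\sigma(z)-z\sigma'(z)$, as in [16]. Superlinear growth favors the neuron with the largest initial value, as in [10, 21].

## 3 Preliminaries

### 3.1 Notations

The depth is $L\ge2$, the hidden width is $m$, and $K=\sqrt{\log m}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $|\theta|=\max_l\|W_l\|_{\rm op}$ for $\theta=(W_1,\dots,W_L)$. Products and powers of vectors are entrywise, and $u\cdot u'$ is the inner product.

Unless stated otherwise, the positive constants $c,C$ depend only on the data and on $L$. We write $A\asymp B$ for $cB\le A\le CB$. "With high probability" means with probability tending to one as $m\to\infty$.

### 3.2 Problem Formulation

Let $(x,y)$ be a pair of bounded real random variables with $v=\mathbb Ex^2>0$. This covers both finite samples and population risks. Set
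$$\beta=\mathbb E[xy]/v,\qquad r_*=y-\beta x,\qquad R_*=\tfrac12\mathbb Er_*^2,\qquad \kappa=\mathbb E[r_*x^3].$$
With $\sigma=\tanh$, the network is
$$z_0=x,\qquad h_l=W_lz_{l-1},\qquad z_l=\sigma(h_l)\quad(1\le l<L),\qquad f=h_L,$$
where $W_1$ is $m\times1$, $W_L$ is $1\times m$, and the other matrices are $m\times m$. Put $r=y-f$ and $\psi_l=\partial f/\partial h_l$. The gradient flow (GF) of $R=\frac12\mathbb Er^2$ is
$$\dot W_l=\mathbb E[r\,\psi_lz_{l-1}^{\mathsf T}].\tag{3.1}$$
We assume $\beta\neq0$. Changing the signs of $y$ and $W_L$ preserves $\beta\kappa$, so **we take $\beta>0$ from now on**. We write $\mu=\mathbb E[rx]$ and $s_*=\beta^{1/L}$.

The underlying linear network is described by
$$p_l=W_l\cdots W_1,\qquad q_l=(W_L\cdots W_{l+1})^{\mathsf T},\qquad p_0=q_L=1,\qquad E=q_l\cdot p_l .$$
The quantity $E$ is the energy of [4]. The first half of the final stage condition says that $p_{l,i}q_{l,i}>0$ for every hidden neuron $(l,i)$.

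Neuron $(l,i)$ has an incoming vector $w$, the $i$-th row of $W_l$, and an outgoing vector $a$, the $i$-th column of $W_{l+1}$. Its *amplitude* is $\rho=(\|w\|^2+\|a\|^2)^{1/2}$. The largest amplitude in the network is $M$.

**Remark.** If the law of $(x,y)$ is symmetric about the origin, biases initialized at zero have zero gradient for all time. All our results then also hold with such biases.

**Lemma 3.1 (slow times).** *The GF exists for all $t\ge0$, and $(1+\|\theta\|)\|\dot\theta\|\to0$ along some sequence of times tending to infinity.*

*Proof.* We have $\int\|\dot\theta\|^2dt\le R(\theta(0))$. Hence $\|\theta(t)\|=O(1+\sqrt t)$ and $\liminf_{t\to\infty} t\|\dot\theta\|^2=0$. ∎

### 3.3 Initial Condensation

**Assumption 1 (small Gaussian initial data).** The initial weights are independent $\mathcal N(0,\varepsilon^2)$ variables, with $0<\varepsilon\le m^{-\alpha}$ for a fixed $\alpha>1$.

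The next proposition follows the true flow up to the linear plateau. It is proved in Appendix A.

**Proposition 3.2 (arrival at the plateau).** *Suppose that Assumption 1 holds. There is $\gamma=\gamma(\alpha)>0$ such that, with high probability, there exist a time $t_0$, a number $s=s_*+o(1)$ and unit vectors $u_1,\dots,u_{L-1}\in\mathbb R^m$ with*
$$\mu(t_0)=m^{-1/4},\qquad |\theta(t_0)-sU|\le m^{-1/2-\gamma},\qquad U=(u_lu_{l-1}^{\mathsf T})_{l=1}^L,\quad u_0=u_L=1 .$$
*In every layer, the labels $g_{l,i}=s\sqrt m\,|u_{l,i}|$ satisfy*
$$\frac1m\sum_ig_{l,i}^4=3s_*^4+o(1),\qquad \frac1m\sum_ig_{l,i}^{128}\le C,\qquad \max_ig_{l,i}\asymp K,\tag{3.2}$$
*and the largest label exceeds all the others by at least $K^{-2}$.*

We call the neuron with the largest label the *leader* of its layer.

## 4 Permanent Condensation in Two Layers

In this section $L=2$ and $\kappa>0$. Thus $f=\sum_ia_i\sigma(w_ix)$ and $E=\sum_ia_iw_i$. In terms of the time-dependent odd function $\Phi(w)=\mathbb E[r\sigma(wx)]$, the GF is
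$$\dot a_i=\Phi(w_i),\qquad \dot w_i=a_i\Phi'(w_i),\qquad \Phi'(0)=\mu .\tag{4.1}$$
We need only a deterministic assumption, in which $c_0>0$ is a small constant depending on the data.

**Assumption 2 (spread initial data).** The largest initial amplitude $\rho_0$ satisfies
$$0<\rho_0^2\le c_0\min\Big\{\frac1m,\ \sum_i\big(a_i(0)w_i(0)\big)_+\Big\}.$$

**Remark.** For $\mathcal N(0,\varepsilon^2)$ weights, with high probability $\rho_0^2\le3\varepsilon^2\log m$ and the sum is $(1+o(1))m\varepsilon^2/\pi$. So Assumption 2 holds with high probability if $\varepsilon=o((m\log m)^{-1/2})$, in particular if $\varepsilon\le m^{-\alpha}$ with $\alpha>1/2$. The same is true for weights uniform on $[-c/\sqrt m,c/\sqrt m]$, which is Xavier initialization with a small constant gain.

Fix a small $\eta>0$. We choose $\eta$ first and $c_0$ afterwards, and $c,C$ depend on neither. Call a state *regular* if
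$$\mu\ge0,\qquad \max_i|w_i|\le\eta,\qquad \sum_i|a_iw_i|\le3\beta .$$
At a regular state, $f=Ex+O(\eta^2)$, and therefore
$$\mu=v(\beta-E)+O(\eta^2),\qquad r=r_*+(\mu/v)x+O(\eta^2).\tag{4.2}$$
Since $\mu\ge0$, we get $\kappa/2\le\mathbb E[rx^3]\le C$. Also $\Phi''(w)=-2w(\mathbb E[rx^3]+O(w^2))$. Hence, for $0<w\le\eta$,
$$-\Phi''(w)\asymp w,\qquad \mu-Cw^2\le\Phi'(w)\le\frac{\Phi(w)}w-cw^2,\qquad \frac{\Phi(w)}{w}\le\mu .\tag{4.3}$$

Our replacement for the final stage condition is membership in the *wedge* $\{aw\ge w^2\}$. Define the *defect* $d_i$ to be $0$ inside the wedge and $|a_i-w_i|$ outside it. If $a_iw_i<0$, then $d_i=|a_i|+|w_i|$.

**Proposition 4.1 (invariant wedge).** *While the state is regular and $\mu>0$, no neuron leaves the wedge, and every neuron outside it satisfies*
$$\dot d_i\le-\mu d_i+C_1d_i^3-c|w_i|^3.\tag{4.4}$$

*Proof.* By (4.1),
$$\frac{d}{dt}(aw-w^2)=w\big(\Phi(w)-w\Phi'(w)\big)+(a-w)^2\Phi'(w).$$
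This is positive when $a=w\ne0$ and when $w=0\neq a$. The origin is an equilibrium, so the wedge is invariant.

Outside the wedge, we may assume $w>0$ and $d=w-a>0$. Then
$$\dot d=-d\,\Phi'(w)-\big(\Phi(w)-w\Phi'(w)\big)\le-\mu d+Cdw^2-cw^3,$$
and Young's inequality gives (4.4). ∎

We take $C_1$ at least as large as the constant $C$ in (4.3), and put $\Theta(t)=\int_0^t\mu$.

**Proposition 4.2 (induction).** *Suppose that Assumption 2 holds. Then the state is regular for all time, and*
$$d_i\le2\rho_0e^{-\Theta/2},\qquad \mu\ge\frac{c}{m(1+\Theta)},\qquad \mu>2C_1d_i^2 .\tag{4.5}$$
*Moreover, $E\ge\beta/2$ for all large $t$.*

*Proof.* Let $[0,T)$ be the maximal interval on which
$$\sum_i|a_iw_i|<3\beta,\qquad \mu>2C_1\max_id_i^2,\qquad \max_i|w_i|<\eta .$$
These inequalities hold at $t=0$, where also $\mu\ge v\beta/2$. We show that none of them can fail at a finite $T$.

**Step 1: the first inequality.** By (4.4), $d_i\le2\rho_0e^{-\Theta/2}$. Hence $\sum_i(a_iw_i)_-\le m\rho_0^2\le c_0$. The numbers
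$$e_i=\mathbb E[x\sigma(w_ix)]/w_i,\qquad e_i'=\mathbb E[x^2\sigma'(w_ix)]$$
lie in $[v/2,v]$, with $e_i=v$ if $w_i=0$. The condition $\mu\ge0$ reads $\sum_ia_iw_ie_i\le v\beta$. Thus $\sum_i|a_iw_i|\le2\beta+3c_0<3\beta$.

**Step 2: the second inequality.** We have $\rho_i\dot\rho_i=a_iw_i\big(\Phi(w_i)/w_i+\Phi'(w_i)\big)$. If $a_iw_i<0$, then $|w_i|\le d_i$, and the bracket is positive by (4.3). So in all cases $\rho_i\dot\rho_i\le2\mu(a_iw_i)_+$, which gives
$$\rho_i\le\rho_0e^{\Theta},\qquad \|\theta\|^2\le C(1+\Theta).\tag{4.6}$$
By (4.3) and Cauchy–Schwarz,
$$\dot\mu=-\sum_i\big[e_iw_i\Phi(w_i)+e_i'a_i^2\Phi'(w_i)\big]\ge-v\mu\|\theta\|^2+c\sum_ia_i^2w_i^2\ge-C(1+\Theta)\mu+\frac{cE^2}m .$$
By (4.2), $E\ge\beta/2$ whenever $\mu\le v\beta/4$. So for a small constant $c_1$ we have $\dot\mu>0$ whenever $\mu=c_1/(m(1+\Theta))$. This barrier decreases in time, so $\mu$ stays above it. For small $c_0$ it follows that
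$$2C_1d_i^2\le8C_1c_0e^{-\Theta}/m\le\mu/2 .$$

**Step 3: the third inequality.** Initially $\Phi'(\eta)>0$. Let $t_1$ be the first time at which $\Phi'(\eta)=0$, or $T$ if there is none. Before $t_1$ we have $\Phi'>0$ on $[-\eta,\eta]$ and $\mu\ge c\eta^2$. Every neuron with $a_i(0)w_i(0)>0$ then satisfies
$$\frac d{dt}(a_iw_i)\ge\Phi'(w_i)\rho_i^2\ge2(\mu-Cw_i^2)\,a_iw_i .$$
As long as $\rho_0e^\Theta\le\eta/2$, (4.6) gives $\int w_i^2dt\le C\eta^{-2}\int\rho_0^2e^{2\Theta}d\Theta\le C$. Hence
$$3\beta\ge ce^{2\Theta}\sum_i\big(a_i(0)w_i(0)\big)_+\ge c\,\rho_0^2e^{2\Theta}/c_0 .$$
For small $c_0$ this improves the bound to $\rho_0e^\Theta\le\eta/4$. So $|w_i|\le\eta/4$ up to $t_1$. Also $t_1<\infty$, because $\Theta$ is bounded there and $\dot\Theta\ge c\eta^2$.

At any regular state of the trajectory with $\Phi'(\eta)=0$, we have $\Phi'>0$ on $(-\eta,\eta)$. Since $\theta\ne0$, for $x\ne0$ we get
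$$x\dot f(x)=\sum_i\big[\Phi(w_i)\,x\sigma(w_ix)+a_i^2\Phi'(w_i)\,x^2\sigma'(w_ix)\big]>0 .$$
At such a state, therefore, $\frac d{dt}\Phi'(\eta)=-\mathbb E[x\dot f\,\sigma'(\eta x)]<0$. Thus $\Phi'(\eta)<0$ after $t_1$, up to and including a finite $T$.

A neuron with $|w_i|=\eta$ has $a_iw_i>0$, because $d_i<\eta$. By (4.1), $|w_i|$ would then be strictly decreasing, so it cannot reach $\eta$ from below.

Hence $T=\infty$. After $t_1$, (4.3) gives $\mu\le C\eta^2$, and so $E\ge\beta/2$. ∎

**Theorem 4.3 (permanent condensation).** *Let $L=2$ and $\beta,\kappa>0$, and suppose that Assumption 2 holds. Then $R$ decreases to $R_*$, and $f(x)\to\beta x$ locally uniformly on $\mathbb R$. Moreover, there is a nonempty set $I$ of neurons such that all other neurons tend to zero, while for every $i\in I$,*
$$|a_i(t)|\sim\Big(\frac{8\kappa\beta^3\,t}{3|I|^3}\Big)^{1/4},\qquad a_i(t)w_i(t)\to\frac{\beta}{|I|}\qquad(t\to\infty).$$

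*Proof.* In this proof $m$ is fixed, constants may depend on the trajectory, and limits are taken as $t\to\infty$. By (4.5), $\Theta\ge c\sqrt t-1$, so $d_i\le Ce^{-c\sqrt t}$.

**Step 1: the output.** By (4.3), $|a_i\dot a_i-w_i\dot w_i|\ge c|a_i||w_i|^3$. Along the times of Lemma 3.1 we therefore have $f-Ex\to0$. Along the same times,
$$\mu E+o(1)=\mathbb E[rf]=\sum_ia_i\dot a_i\to0 .$$
Since $E\ge\beta/2$, it follows that $\mu\to0$, $E\to\beta$ and $R\to R_*$ along these times. By monotonicity, $R$ decreases to $R_*$.

Next, $\mathbb E[r_*x]=0$ gives
$$R-R_*=\tfrac12\mathbb E(f-\beta x)^2-\mathbb E[r_*f]=\tfrac12\mathbb E(f-\beta x)^2+\sum_ia_iw_i^3\big(\tfrac\kappa3+O(\eta^2)\big).$$
The negative terms on the right are $O(d_i^4)$, so every term tends to zero. Thus $a_iw_i^3\to0$, $E\to\beta$ and $\mu\to0$ along the whole trajectory. This proves the convergence of $f$.

**Step 2: the vanishing neurons.** Let $I$ be the set of nonzero neurons that enter the wedge. For a neuron that never enters, (4.4) and (4.5) give
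$$\int_t^{t+1}|w_i|^3\le Cd_i(t).$$
Since $\rho_i\le d_i+2|w_i|$ and $\dot\rho_i\le C\rho_i$, we get $\rho_i\le Ce^{-c\sqrt t}$. In particular $I\neq\varnothing$.

**Step 3: the surviving neurons.** From here on, sums run over $I$. After changing signs, $0<w_i<a_i$ for large $t$. By (4.3), $a_i^2-w_i^2$ increases, so $a_i\ge c$. Hence $\bar w=\max_{i\in I}w_i\to0$.

Put $A=\sum a_i$ and $\hat w=\beta/A$. Eventually $\hat w\le2\bar w$, and $A\le C\sqrt t$ by the proof of Lemma 3.1. So $\bar w\ge c/\sqrt t$. Thus $\int\bar w\,dt=\infty$, and the neurons outside $I$ are smaller than every power of $\bar w$.

For $V=\sum(w_i-\hat w)^2$ we have
$$\tfrac12\dot V=\sum a_i(w_i-\hat w)\big(\Phi'(w_i)-\Phi'(\hat w)\big)+\Phi'(\hat w)\Big(\sum a_iw_i-\beta\Big)-\dot{\hat w}\sum(w_i-\hat w).$$
We bound the three terms in turn.

- By (4.3), the first is at most $-c\sum(w_i+\hat w)(w_i-\hat w)^2\le-c\bar wV$. The last inequality is clear if $\hat w\ge\bar w/2$. Otherwise the largest $w_i$ alone gives it.
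- The second equals $(\mu+O(\bar w^2))(-\mu/v+O(\bar w^2))$, which is at most $C\bar w^4$.
- In the third, $\dot{\hat w}/\hat w=-\dot A/A=o(\bar w)$, because $\mu\to0$.

Let $Z=V/\hat w^2$. Using $\bar w^2/\hat w^2\le2(1+Z)$, we obtain
$$\dot Z\le-c\bar wZ+o(\bar w)(1+Z).$$
Hence $Z\to0$, that is, $w_i\sim\beta/A$ for every $i\in I$.

Finally, $\tilde a_i=(a_i^2-w_i^2)^{1/2}\sim a_i$ satisfies
$$\dot{\tilde a}_i\sim\Phi(w_i)-w_i\Phi'(w_i)\sim\tfrac23\kappa(\beta/A)^3 .$$
The right side does not depend on $i$, and $A\to\infty$. So $a_i\sim A/|I|$, and $\frac d{dt}\tilde a_i^4\to8\kappa\beta^3/(3|I|^3)$. ∎

## 5 Breakdown of the Final Stage Condition

We now allow any depth. Throughout this section Assumption 1 holds, we work on the event of Proposition 3.2, and $o(1)$ refers to $m\to\infty$. The escape will be proved under the following condition.

**Assumption 3 (depth condition).**
$$2\sum_{j=1}^{L-2}(L-1-j)\,\beta^{2j/L}>L+2 .$$

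**Remark.** The condition never holds for $L=2$. For $L=3$ it reads $\beta>(5/2)^{3/2}\approx3.95$. For $L\ge4$ it holds whenever $\beta>1$. Its left side is at least $(L-1)(L-2)\min(1,\beta^2)$, so for each $\beta>0$ it holds at all large depths.

### 5.1 Dynamics on the Plateau

We work in the ball $\|\theta-s_*U\|\le\eta_0$, where the constant $\eta_0$ is so small that $\|p_l\|,\|q_l\|,\|\nabla E\|\asymp1$. By Proposition 3.2, $\|\theta(t_0)-s_*U\|=o(1)$. Define
$$\nu=\Big(\sum_{l,i}\rho_{l,i}^6\Big)^{1/2},\qquad \lambda=|\mu|+\nu,\qquad N_l=q_l\cdot p_l^3,\qquad N=\sum_{l=1}^{L-1}N_l .$$
Since $\sum\rho_{l,i}^2\le C$, we have $\nu\le CM^2$. Define also
$$n_l=W_ln_{l-1}+p_l^3,\quad n_0=0,\qquad\quad \tilde n_l=W_{l+1}^{\mathsf T}\tilde n_{l+1}+q_lp_l^2,\quad \tilde n_L=0 .$$
Direct calculation gives
$$q_l\cdot n_l=\sum_{j\le l}N_j,\qquad p_l\cdot\tilde n_l=\sum_{j\ge l}N_j,\qquad \nabla_{W_l}N=q_ln_{l-1}^{\mathsf T}+3\tilde n_lp_{l-1}^{\mathsf T}.$$
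The vectors $n_l$, $\tilde n_l$ and $\nabla N_l$ all have norm $O(\nu)$.

To describe one neuron $(w,a)$ of layer $l$, let $\hat p$ and $\hat q$ be the unit vectors along $p_{l-1}$ and $q_{l+1}$, and set
$$\xi=w\cdot\hat p,\qquad \chi=a\cdot\hat q,\qquad \zeta=(w-\xi\hat p,\ a-\chi\hat q),\qquad J=3\chi^2-\xi^2 .$$
Then $\xi\chi$ has the sign of $p_{l,i}q_{l,i}$. The following coefficients are common to the whole layer:
$$\Gamma=\mathbb E[r\,\psi_{l+1}z_{l-1}^{\mathsf T}],\qquad k=\tfrac\kappa3\|p_{l-1}\|^3\|q_{l+1}\|,\qquad b=-m\,\hat q^{\mathsf T}\Gamma\hat p .$$

**Lemma 5.1 (expansion).** *In the ball, $z_l-p_lx$ and $\psi_l-q_l$ have norm $O(\nu)$, and*
$$z_l=p_lx-\tfrac{x^3}3n_l+O(M^4),\qquad \psi_l=q_l-x^2\tilde n_l+O(M^4).\tag{5.1}$$
*Moreover $r=r_*+O(\lambda)$, $\|\dot\theta\|+\|\Gamma\|=O(\lambda)$, and*
$$\dot\mu+v\|\nabla E\|^2\mu=O(\nu),\qquad \dot\mu+v\|\nabla E\|^2\mu=\tfrac{v\kappa}3\nabla E\cdot\nabla N+O(\lambda\nu+M^4).\tag{5.2}$$
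*Each neuron satisfies*
$$\dot w=\Gamma^{\mathsf T}a-3k\chi\xi^2\hat p+O(\lambda\rho^3+\rho^5),\qquad \dot a=\Gamma w-k\xi^3\hat q+O(\lambda\rho^3+\rho^5),\tag{5.3}$$
$$\rho\dot\rho=-4k\chi\xi^3+O(\lambda\rho^2),\qquad \dot J=O(\lambda\rho^2),\qquad \|\dot\zeta\|=O(\lambda\rho).\tag{5.4}$$

*Proof.* Suppose $z_{l-1}-p_{l-1}x=O(\nu)$. Then $h_{l,i}=p_{l,i}x+O(\rho\nu)$, and so
$$z_{l,i}=h_{l,i}-\tfrac13(p_{l,i}x)^3+O(\rho^3\nu+\rho^5).$$
Likewise, if $\psi_{l+1}-q_{l+1}=O(\nu)$, then
$$\psi_{l,i}=\sigma'(h_{l,i})\,a\cdot\psi_{l+1}=a\cdot\psi_{l+1}-q_{l,i}p_{l,i}^2x^2+O(\rho^3\nu+\rho^5).$$
The errors have Euclidean norm $O(M^2\nu)$ over $i$. Forward and backward induction give the first assertion and (5.1).

In particular $f=Ex+O(\nu)$ and $\mu=v(\beta-E)+O(\nu)$, so $r=r_*+O(\lambda)$. Substituting in (3.1) gives $\dot\theta=\mu\nabla E+O(\nu)$, and more precisely
$$\dot\theta=\mu\nabla E-\tfrac\kappa3\nabla N+O(\lambda\nu+M^4).$$
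The bound on $\Gamma$ follows in the same way. Since $\dot\mu=-\mathbb E[x\nabla f]\cdot\dot\theta$ and $\mathbb E[x\nabla f]=v\nabla E+O(\nu)$, we obtain (5.2).

For one neuron, (3.1) reads
$$\dot w=\mathbb E\big[r\,(a\cdot\psi_{l+1})\,\sigma'(w\cdot z_{l-1})\,z_{l-1}\big],\qquad \dot a=\mathbb E\big[r\,\sigma(w\cdot z_{l-1})\,\psi_{l+1}\big].$$
Expanding $\sigma$ to third order gives (5.3). Finally, (5.4) follows from (5.3), from $\rho^3\le\lambda$, and from $\|\dot{\hat p}\|+\|\dot{\hat q}\|=O(\lambda)$. The cubic terms cancel in $\dot J$ and $\dot\zeta$. ∎

Let $T_1$ be the first time after $t_0$ at which $M=K^5/\sqrt m$. For a constant $C_*$ to be chosen, the *window* is the time interval
$$t_0\le t\le\min(T_1,\ t_0+C_*m/K).$$

**Proposition 5.2 (frozen background).** *On the window, $\nu\le C/m$, $\int\lambda\,dt=o(1)$, and $mN_l=3s_*^{L+2l}+o(1)$. The window contains $t_0+K^3$. From that time on, $\lambda\le C/m$, and in layer $l$ we have $b=b_l+o(1)$, where*
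$$b_l=\kappa s_*^{L-2}\Big[\sum_{j<l}s_*^{2j}+3\sum_{j>l}s_*^{2j}-\sum_{j}\Big(1+\frac{2j}L\Big)s_*^{2j}\Big]\tag{5.5}$$
*and $j$ ranges over $1,\dots,L-1$. If $\kappa>0$, then $b_1>0$ is equivalent to Assumption 3.*

*Proof.* At $t_0$ a neuron with label $g$ has $\sqrt m\rho=\sqrt2g+o(1)$. So $\nu(t_0)\le C'/m$ for some constant $C'$, by (3.2). Suppose that $\nu\le2C'/m$ and that $\theta$ is in the ball. By (5.2),
$$|\mu|\le m^{-1/4}e^{-c(t-t_0)}+C/m.$$
Hence $\int\lambda\,dt=o(1)$ and $\|\theta-s_*U\|=o(1)$.

By (5.4), $|\dot\rho|\le C(\lambda+\rho^2)\rho$. So the amplitude of a neuron with $g\le K^{1/4}$ changes by a factor $1+o(1)$ on the window. By (3.2), there are at most $CmK^{-32}$ other neurons, and each contributes at most $K^{30}/m^3$ to $\nu^2$. Thus $\nu\le(C'+o(1))/m$, and both suppositions persist throughout the window. The same differential inequality shows that $T_1>t_0+K^3$.

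At $t_0$ we have $p_{l,i}=s^lu_{l,i}+o(m^{-1/2})$ and $q_{l,i}=s^{L-l}u_{l,i}+o(m^{-1/2})$. With (3.2) this gives the stated value of $N_l$ at $t_0$. Its later change is at most $C\int\nu\lambda\,dt=o(1/m)$.

Next, $\nabla E=s_*^{L-2}\theta+o(1)$ and $\|\nabla E\|^2=Ls_*^{2L-2}+o(1)$, and $N_j$ is homogeneous of degree $L+2j$. Euler's identity and (5.2) give, for $t\ge t_0+K^3$,
$$m\mu=\kappa\sum_j\Big(1+\frac{2j}L\Big)s_*^{2j}+o(1).$$
We also have $\hat p=q_{l-1}/s_*^{L-l+1}+o(1)$ and $\hat q=p_{l+1}/s_*^{l+1}+o(1)$. Hence (5.1) gives
$$\hat q^{\mathsf T}\Gamma\hat p=s_*^{L-2}\mu-\kappa s_*^{-2}\Big(\frac13\sum_{j<l}N_j+\sum_{j>l}N_j\Big)+o(1/m),$$
which is (5.5). For $l=1$ it simplifies to
$$b_1=\frac{\kappa\beta}L\Big[2\sum_{j=1}^{L-2}(L-1-j)s_*^{2j}-(L+2)\Big].\qquad∎$$

### 5.2 Sign Reversal

In this subsection $\kappa>0$ and Assumption 3 holds. We use the time $\tau=(t-t_0-K^3)/m$, so that $\tau\le C_*/K$ on the window. We also multiply $\xi,\chi,\zeta,\rho$ by $\sqrt m$, and $J$ by $m$. After decreasing $\gamma$ if necessary, (5.3) becomes
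$$\begin{aligned}\xi'&=-\chi(b+3k\xi^2)+\ell_1\zeta+O(m^{-\gamma}),\\ \chi'&=-\xi(b+k\xi^2)+\ell_2\zeta+O(m^{-\gamma}),\\ \zeta'&=\ell_3(\xi,\chi,\zeta)+O(m^{-\gamma}).\end{aligned}\tag{5.6}$$
Here the $\ell_j$ are time-dependent linear maps of norm at most $C$, common to the layer. We have used $\dot{\hat p}\perp\hat p$ and $\dot{\hat q}\perp\hat q$. Also $k=k_l+o(1)$ for a constant $k_l>0$.

The system is odd, so we may change the sign of any neuron. Between $t_0$ and $t_0+K^3$ we have $\int\lambda\,dt\le Cm^{-1/4}$. So Proposition 3.2 and (5.3) give the initial value
$$(\xi,\chi,\zeta)(0)=(g,g,0)+O(m^{-\gamma}).$$
The role of $b$ is visible in (5.6): when $b>0$, the coordinate $\xi$ does not stop at zero.

**Proposition 5.3 (passage through zero).** *On the window, a neuron with $g\ge K^{1/4}$ satisfies*
$$\chi\asymp\rho\asymp g+|\xi|,\qquad \|\zeta\|=o(\rho),\qquad J=2g^2+o(\rho^2).\tag{5.7}$$
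*If its layer has $b_l>0$, then also $\int\chi\,d\tau\le C$. For a suitable $C_*$, the window ends at $T_1$.*

*Proof.* Let $\bar\rho(\tau)=\max_{[0,\tau]}\rho$. By (5.4) and $\int\lambda\,dt=o(1)$, we have $\|\zeta\|=o(\bar\rho)$ and $J=2g^2+o(\bar\rho^2)$.

Suppose that $\chi\ge\bar\rho/10$ up to time $\tau$. Then
$$\xi'=-\chi\big(b_l+3k\xi^2+o(1)\big),\tag{5.8}$$
so $\xi$ decreases whenever $|\xi|\ge C$. Hence $\max_{[0,\tau]}|\xi|\le\max(g+1,|\xi(\tau)|)$. Since $\rho^2=(4\xi^2+J)/3+\|\zeta\|^2$, we get $\bar\rho^2\le(2+o(1))\max(g^2,\xi^2)$. Then $3\chi^2=\xi^2+J$ gives $\chi\ge\bar\rho/3$. The supposition therefore persists, and (5.7) follows.

Put $\phi=\arctan\xi$ and $H(\phi)=b\cos^2\phi+3k\sin^2\phi$. Then
$$\phi'=-\chi H(\phi)+(\ell_1\zeta)\cos^2\phi+O(m^{-\gamma}).\tag{5.9}$$
If $b_l>0$, then $H\asymp1$, so $\phi'\le-c\chi$ and $\int\chi\,d\tau\le\pi/c$. This $c$ does not depend on $C_*$.

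The leader of the first layer has $b_1>0$ and $\chi\ge cK$. Thus $\tau\le C/K$ on the window, with $C$ independent of $C_*$. We choose $C_*$ larger than this $C$. ∎

To obtain a decrease of the loss that does not depend on $m$, we must show that the growth is not shared among many neurons.

**Proposition 5.4 (only leaders grow).** *Up to $T_1$, every neuron that is not a leader has rescaled amplitude $\rho\le CK^3$.*

*Proof.* Neurons with $g\le K^{1/4}$ were treated in Proposition 5.2. For the others, by (5.7) and (5.8), it suffices to prove $\xi\ge-CK^3$.

While $-1\le\xi\le0$, we have $-\xi'\le Cg\big((b_l)_++o(1)+|\xi|\big)$. Since $g\tau\le C$, Gronwall's inequality shows that $\xi>-1$ if $b_l\le0$ or if $g\tau\le c$. So we may assume that $b_l>0$, that $g\asymp K$, and that the time in question is at least $c/K$.

Give the leader of the layer index 1 and our neuron index 2. Put
$$G=g_1-g_2\ge K^{-2},\qquad X=\xi_2-\xi_1,\qquad Y=\chi_1-\chi_2,\qquad Z=\|\zeta_1-\zeta_2\| .$$

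**Step 1: the leader overtakes.** Let $(\xi_*,\chi_*)$ solve
$$\xi'=-3k_l\chi\xi^2,\qquad \chi'=-k_l\xi^3$$
from $(1,1)$. Then $3\chi_*^2-\xi_*^2=2$. As $\tau\to\infty$, we have $\chi_*\to\sqrt{2/3}$, $\xi_*\asymp1/\tau$ and $\tau\xi_*'\sim-\xi_*$.

The solution from $(g,g)$ is $g\,(\xi_*,\chi_*)(g^2\tau)$. Its derivative in $g$ is the function $(\xi_*+2\tau\xi_*',\ \chi_*+2\tau\chi_*')$ evaluated at $g^2\tau$. When $g^2\tau$ is large, the first component is negative and the second is positive.

Let $\tau_0=B/K^2$ with $B$ a large constant. Use the variables $(\xi,\chi,\zeta)/K$ and the time $K^2\tau\in[0,B]$. Apart from its $O(m^{-\gamma})$ terms, (5.6) is then an $o(1)$ perturbation, in $C^1$ on bounded sets, of the cubic system above with $\zeta'=0$. The $O(m^{-\gamma})$ terms are negligible compared with $G/K^2$. Integrating the derivative in $g$ over $[g_2,g_1]$, and then using the last equation of (5.6), we get
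$$X(\tau_0)\asymp Y(\tau_0)\asymp G,\qquad Z(\tau_0)\le CG/K^2,\qquad \xi_1(\tau_0)\asymp\xi_2(\tau_0)\asymp K .$$

**Step 2: the leader stays ahead.** Suppose that, from $\tau_0$ up to the current time, $Z\le K^{-1/2}Y$ and $Y$ is at least half of its running maximum. Let $P=\phi_2-\phi_1$. By (5.9),
$$P'=\big(H(\phi_1)+o(1)\big)Y+O(\chi_2)\,P .$$
Since $\int\chi_2\,d\tau\le C$, variation of constants gives $P\asymp P(\tau_0)+\int_{\tau_0}^\tau Y$. We have $0<P(\tau_0)\le CG/K^2$. Hence $X>0$ and
$$cG(\tau-\tau_0)\le P\le CY/K.\tag{5.10}$$

Put $Q=1+\xi_1^2+\xi_2^2$. By (5.6),
$$Y'=X\big(b+k(\xi_1^2+\xi_1\xi_2+\xi_2^2)\big)+o(Y)\ge cQX-o(Y).$$
So $Y$ is at least $1-o(1)$ times its running maximum, and $\int QX\le CY$. The mean value theorem gives $X\le QP$. By Cauchy–Schwarz,
$$\int X\le\Big(\int P\Big)^{1/2}\Big(\int QX\Big)^{1/2}\le CY/K .$$
Therefore
$$Z\le Z(\tau_0)+C\int(X+Y+Z+m^{-\gamma})\le CY/K.$$
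Both suppositions persist, and (5.10) holds up to $T_1$.

For $\tau\ge c/K$ it follows that $\phi_2=\phi_1+P\ge-\pi/2+cK^{-3}$. This means $\xi_2\ge-CK^3$. ∎

### 5.3 Escape

We return to the original variables.

**Theorem 5.5 (escape).** *Let $L\ge2$ and $\beta>0$, and suppose that Assumption 1 holds.*

*(i) If $\kappa<0$, then $\lim_{t\to\infty}R<R_*$ with high probability.*

*(ii) If $\kappa>0$ and Assumption 3 holds, then with high probability there is a time $T_2\le t_0+Cm/\sqrt{\log m}$ such that*
$$R(\theta(t))\le R_*-c\qquad\text{for all }t\ge T_2 .$$
*At time $T_2$ some neuron has $p_{l,i}q_{l,i}\le-c$, so the final stage condition fails. At that time, all neurons except at most one per layer have amplitude at most $C(\log m)^{3/2}/\sqrt m$. The constants do not depend on $m$ or $\varepsilon$.*

*Proof.* At time $t_0+K^3$, (5.1) and Proposition 5.2 give
$$R-R_*=\tfrac12\mathbb E(f-\beta x)^2-\mathbb E[r_*f]=\tfrac\kappa3N+O(\lambda^2+M^4)=\tfrac\kappa3N+o(1/m).$$
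Since $N\asymp1/m$, this proves (i).

For (ii), let $D=|J|+\|\zeta\|^2$, and let $\bar M$ be the running maximum of $M$ since $t_0$. At $T_1$ we have $\bar M=M=K^5/\sqrt m$ and $\lambda\le C/m$. Every leader then has $D=o(M^2)$, by (5.7). Fix a small constant $\eta>0$. We continue from $T_1$ as long as $\bar M\le\eta$ and the following hold:

- (a) $\theta$ remains in the ball;
- (b) no amplitude of a non-leader exceeds twice its value at $T_1$;
- (c) every leader has $D\le\bar M^2/10$.

There are only $L-1$ leaders. So (b) and (5.2) give
$$\lambda\le C(1/m+\bar M^3)\le(C\eta+o(1))\bar M^2.\tag{5.11}$$

Consider a neuron with $\rho=\bar M$. It is a leader, by (b) and Proposition 5.4. By (c), it has $|\xi|\asymp|\chi|\asymp\rho$. It also has $\dot\rho\ge0$, since it is at its own running maximum. For small $\eta$, (5.4) and (5.11) therefore force
$$\xi\chi\le-c\rho^2,\qquad \dot\rho\ge c\rho^3.\tag{5.12}$$
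Thus $M$ increases strictly from every time at which $M=\bar M$. It follows that $M=\bar M$ throughout, and that $\dot M\ge cM^3$ almost everywhere.

Consequently this stage lasts at most $Cm/K^{10}$, and by (5.11), $\int\lambda\,dt\le C\eta+o(1)$. This gives:

- $\|\theta-s_*U\|\le C\eta+o(1)$;
- each non-leader grows by a factor of at most $\exp(C\eta+CK^{-4}+o(1))$, by (5.4) and Proposition 5.4;
- each leader has $D\le(C\eta+o(1))M^2$, by (5.4).

For small $\eta$, none of (a), (b), (c) can fail. Hence $M$ reaches $\eta$ at some time $T_2$, and
$$R(T_1)-R(T_2)=\int_{T_1}^{T_2}\|\dot\theta\|^2dt\ge\int_{T_1}^{T_2}\dot M^2dt\ge c\int M^3\,dM\ge c\eta^4 .$$
Since $R(T_1)=R_*+o(1)$, the bound on the loss follows. The remaining statements are (5.12) and (b). ∎

**Corollary 5.6 (half of all labelings).** *Fix finitely many inputs with at least two distinct nonzero absolute values. Draw independent standard Gaussian labels, and initialize as in Assumption 1. As $m\to\infty$, the probability that the loss of the two-layer NN converges to $R_*>0$ tends to $1/2$.*

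*Proof.* The quantities $\beta$ and $\kappa=\mathbb E[y(x^3-x\,\mathbb Ex^4/v)]$ are nonzero, mutually orthogonal linear functionals of the labels. They are therefore independent centered Gaussians, and $\beta\kappa$ has each sign with probability $1/2$. Apply Theorem 4.3, Theorem 5.5(i) and dominated convergence. ∎

## 6 Depth Separation

We now take two equally weighted samples, with $0<x_1<x_2$ and $y_1,y_2>0$, and identify functions of the input with vectors in $\mathbb R^2$. The vectors $\sigma(wx)$ for two different values of $w>0$ are linearly independent. So a two-layer NN with two neurons interpolates the data.

**Assumption 4 (two samples).**
$$\arctan\frac{x_2}{x_1}<\arctan\frac{y_2}{y_1}<\frac12\Big(\arctan\frac{x_2}{x_1}+\frac\pi2\Big).$$

Under this assumption $r_*$ is a positive multiple of $(-x_2,x_1)$, so $\beta,\kappa>0$. The next proposition excludes any further trap, including one at infinity.

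**Proposition 6.1 (no intermediate limit).** *Suppose that Assumption 4 holds. For any depth, width and initial state, if $\lim_{t\to\infty}R<R_*$, then $\lim_{t\to\infty}R=0$.*

*Proof.* Suppose that $0<\lim R<R_*$. We take limits along the times of Lemma 3.1. After passing to a subsequence, $f$ converges, and each norm considered below has a limit in $[0,\infty]$. Constants may depend on the subsequence. We say that a sequence of vectors in $\mathbb R^2$ *has slope* $S$ if the ratio of its second coordinate to its first tends to $S$.

We have $\mathbb E[rf]=W_L\cdot\dot W_L\to0$. So the limit $f_\infty$ is the projection of $y$ onto a line that is closer to $y$ than $\mathbb Rx$ is. By Assumption 4, $f$ has a slope $S\in(x_2/x_1,\infty)$. The residual tends to $r_\infty\neq0$ and has slope $-1/S$.

Put $e_{l,i}=r\,\psi_{l,i}\in\mathbb R^2$. By (3.1) and Lemma 3.1,
$$\|\theta\|\,|e_{l,i}\cdot z_{l-1,j}|\to0\qquad\text{for all }l,i,j.\tag{6.1}$$
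We prove the following by descending induction on $l$:

> $\sum_ie_{l,i}h_{l,i}\to r_\infty f_\infty\ne0$, and $e_{l,i}$ has slope $-1/S$ whenever $e_{l,i}h_{l,i}\not\to0$.

This holds for $l=L$. Assume it for $l+1$.

Choose $i$ with $e_{l+1,i}h_{l+1,i}\not\to0$. Passing to a subsequence, let $i'$ maximize $\|e_{l+1,i'}\|$. Since $h_{l+1}=W_{l+1}z_l$, some $j$ satisfies $\|\theta\|\|e_{l+1,i}\|\|z_{l,j}\|\ge c$. By (6.1), both $e_{l+1,i}$ and $e_{l+1,i'}$ become orthogonal in direction to this $z_{l,j}$. Hence $e_{l+1,i'}$ has slope $-1/S$.

Let $\pi_j=\sum_i(W_{l+1})_{ij}\,e_{l+1,i}$. Then
$$\sum_j\pi_jz_{l,j}=\sum_ie_{l+1,i}h_{l+1,i},\qquad e_{l,j}=\pi_j\,\sigma'(h_{l,j}),\qquad e_{l,j}h_{l,j}=\pi_jz_{l,j}\,\omega(z_{l,j}),$$
where $\omega(\tanh h)=2h/\sinh 2h$. The function $\omega$ is continuous and even on $[-1,1]$, takes values in $[0,1]$, and decreases strictly on $[0,1]$. Near zero, $\omega(z)=1-\frac23z^2+O(z^4)$.

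If $\pi_jz_{l,j}\to0$, then $e_{l,j}h_{l,j}\to0$ as well.

Suppose instead that $\pi_jz_{l,j}\not\to0$. Then $\|\theta\|\|e_{l+1,i'}\|\|z_{l,j}\|\ge c$, so $z_{l,j}$ has slope $S$ by (6.1). Summing (6.1) against the outgoing and the incoming weights of the neuron gives
$$\pi_j\cdot z_{l,j}\to0,\qquad e_{l,j}\cdot h_{l,j}\to0.\tag{6.2}$$
The first limit shows that $\pi_j$ has slope $-1/S$. Since $S>1$, the two coordinates of $\omega(z_{l,j})$ differ by at least $c\|z_{l,j}\|^2$. Eliminating one coordinate of $\pi_jz_{l,j}$ between the two limits in (6.2) therefore gives
$$\|\pi_jz_{l,j}\|\,\|z_{l,j}\|^2\to0 .$$
Thus $z_{l,j}\to0$, the vector $e_{l,j}$ has slope $-1/S$, and $e_{l,j}h_{l,j}-\pi_jz_{l,j}\to0$. This completes the induction.

At $l=1$ there is therefore an index $j$ such that $e_{1,j}h_{1,j}\not\to0$ and $e_{1,j}$ has slope $-1/S$. By (6.1), $e_{1,j}\cdot h_{1,j}\to0$, so $h_{1,j}$ has slope $S$. But $h_{1,j}$ is a multiple of $x$, and $S>x_2/x_1$. This is a contradiction. ∎

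**Theorem 6.2 (depth separation).** *Suppose that Assumptions 1 and 4 hold and that $\beta>4$. For each fixed depth $L$, with high probability,*
$$\lim_{t\to\infty}R(\theta(t))=\begin{cases}R_*>0,&L=2,\\[2pt] 0,&L\ge3.\end{cases}$$

*Proof.* For $L=2$, apply Theorem 4.3. For $L\ge3$, Assumption 3 holds, so Theorem 5.5(ii) gives $\lim R<R_*$. Proposition 6.1 then gives $\lim R=0$. ∎

**Example.** For the samples $(1,3)$ and $(2,9)$ we have $\beta=21/5$, $\kappa=9/5$ and $R_*=9/20$. The three angles in Assumption 4 are about $63.4^\circ$, $71.6^\circ$ and $76.7^\circ$. So Theorem 6.2 applies to these samples and to all nearby ones.

## Appendix A. Proof of Proposition 3.2

Put $\delta=\sqrt m\,\varepsilon\le m^{1/2-\alpha}$, and write $s=\|W_1\|$. We compare the GF with the solution $\bar\theta$ of the effective model $\bar\theta'=\nabla E(\bar\theta)$, $\bar\theta(0)=\theta(0)$.

On sets where $|\theta|$ is bounded, multilinearity shows that $E$, $\nabla E$ and $\nabla^2E$ are bounded and Lipschitz with respect to $|\cdot|$, uniformly in $m$. Here $\nabla E$ carries the Euclidean norm and $\nabla^2E$ the corresponding operator norm.

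**Step 1: the effective model.** By homogeneity we may take $\delta=1$ in this step. With high probability, at time zero,
$$|\bar\theta|\le3,\qquad \|\nabla E\|\ge1,\qquad |E|\le m^{-1/4}.$$
This event is invariant under rotations of the hidden layers. Since $E'=\|\nabla E\|^2$, we have $E\ge c$ after a short constant time.

The matrices $W_{l+1}^{\mathsf T}W_{l+1}-W_lW_l^{\mathsf T}$ are conserved, so $|\bar\theta|\le s+C$. Since $(s^2)'=2E$, the quantity $s$ reaches a large constant $C_2$ in bounded time and then increases to infinity.

Let $\tilde u_l=p_l/\|p_l\|$. For $s\ge C_2$ we claim that, in operator norm,
$$W_l=s\,\tilde u_l\tilde u_{l-1}^{\mathsf T}+O(1),\qquad W_lW_l^{\mathsf T}=s^2\tilde u_l\tilde u_l^{\mathsf T}+O(1).$$
This is exact for $l=1$. If it holds for $l$, the conservation law shows that $W_{l+1}$ has norm $O(1)$ on $\tilde u_l^\perp$ and that $\|W_{l+1}\tilde u_l\|^2=s^2+O(1)$. This is the claim for $l+1$.

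Since $E>0$, we have $\tilde u_L=1$. Hence
$$\frac{d\bar\theta}{ds}=s\,\nabla\log E(\bar\theta)=\frac{\bar\theta}s+O(1/s).$$
So $\bar\theta/s$ has derivative $O(s^{-2})$ and converges to some $U=(u_lu_{l-1}^{\mathsf T})_l$. Restoring $\delta$, we obtain
$$|\bar\theta-sU|\le C\delta\qquad(s\ge C_2\delta),\tag{A.1}$$
with $C$ independent of $C_2$.

By rotation invariance, each $u_l$ is uniform on the sphere, conditionally on our event. Write it as a normalized Gaussian vector. The law of large numbers gives the moments in (3.2), once we know that $s=s_*+o(1)$ at $t_0$. The largest of $m$ independent absolute standard Gaussians is asymptotic to $\sqrt2K$. Its gap to the second largest, multiplied by $\sqrt2K$, converges in law to an exponential variable. This gives the remaining statements about the labels.

**Step 2: the start of the true flow.** If $|\theta|\le C$, all hidden preactivations are $O(M)$. Each activation and each derivative of an activation then acts as a diagonal matrix $I+O(M^2)$. Thus
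$$\dot\theta=\mu\nabla E+O(|\theta|^{L-1}M^2),\qquad \mu=v(\beta-E)+O(M^2).\tag{A.2}$$
Use the time $\int\mu\,dt$. In this time the effective model reaches $s=C_2\delta$ within $C\delta^{2-L}$. Since $M\le2|\theta|$, Gronwall's inequality gives $\|\theta-\bar\theta\|\le C\delta^3$ up to and slightly beyond that point. The level $s=C_2\delta$ is crossed with speed at least $c\delta^{L-1}$. So the same bound holds when each solution is evaluated at its own crossing.

**Step 3: stability up to the plateau.** Parametrize both solutions by $s$, and put $\Delta=\theta-\bar\theta$. We continue as long as
$$\mu\ge m^{-1/4},\qquad s\le2s_*,\qquad \|\Delta\|\le s\min(s,m^{-2/3}).$$
Then (A.1) gives $E\asymp s^L$ and $M\le C\min(s,K/\sqrt m)$. By (A.2), $\dot s\ge c\mu s^{L-1}$ and
$$\frac{d\theta}{ds}=s\,\nabla\log E(\theta)+O(m^{1/4}M^2).$$

With $\Pi_l=I-u_lu_l^{\mathsf T}$, direct calculation gives
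$$\nabla^2\log E(U)[\Delta,\Delta]=-\sum_{l=1}^L(u_l^{\mathsf T}\Delta_lu_{l-1})^2+2\sum_{l=1}^{L-1}(\Pi_l\Delta_lu_{l-1})\cdot(\Pi_l\Delta_{l+1}^{\mathsf T}u_{l+1})\le\|\Delta\|^2 .$$
By homogeneity and (A.1), on the segment from $\bar\theta$ to $\theta$ we therefore have
$$\nabla^2\log E\le s^{-2}\big(1+C(\delta+\|\Delta\|)/s\big)I.$$
It follows that
$$\frac d{ds}\frac{\|\Delta\|}s\le C\Big(\frac\delta{s^2}+1\Big)\frac{\|\Delta\|}s+\frac{Cm^{1/4}M^2}s .$$
The coefficient of $\|\Delta\|/s$ has bounded integral. Hence
$$\|\Delta\|/s\le C\delta^2+Cm^{1/4}\min(s^2,K^4/m)=o\big(\min(s,m^{-2/3})\big).$$
So the third condition persists. The second cannot fail first either, because $\mu<0$ at $s=2s_*$ by (A.1) and (A.2).

Thus $\mu$ reaches $m^{-1/4}$ at a finite time $t_0$. At that time $E=\beta+o(1)$, so $s=s_*+o(1)$. Finally,
$$|\theta(t_0)-sU|\le C(\delta+m^{-2/3})\le m^{-1/2-\gamma}$$
for any fixed $0<\gamma<\min(\alpha-1,1/6)$ and large $m$. ∎
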